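# Difference-of-Convex Regression at the Minimax Risk of the Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time estimator for regression over differences of Lipschitz convex functions (DC functions) that adapts optimally to the covariates. For every set, it is minimax over the covariate laws supported on that set, up to a factor depending only on the dimension $d$. For every individual covariate law, it is minimax up to one further factor of $\log n$. It is told neither the set nor the law. In particular, its excess risk is $O(n^{-4/(d+4)})$ in general and $O(n^{-4/(k+4)})$ on smooth $k$-dimensional manifolds, with no logarithms. This improves the bound $O(n^{-2/(d+4)}\log n)$ of Siahkamari, Gangrade, Kulis and Saligrama. The output is a piecewise linear DC function, and the exponent of the running time does not depend on $d$.

## 1 Introduction

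Consider data $\{(x_i,y_i)\}_{i\in[n]}$ with $y_i=f(x_i)+\varepsilon_i$. The covariates are i.i.d. from an unknown law $P$ on the cube $[-R,R]^d$. The errors are centred, and independent of each other and of the covariates. The function $f$ belongs to
$$\mathcal{DC}_L=\{\phi_1-\phi_2:\ \phi_1,\phi_2\text{ convex on }\mathbb R^d\text{ and }L\text{-Lipschitz for }\|\cdot\|_\infty\}.$$
A known number $M$ bounds $|\varepsilon_i|$, the values of $|f|$ on the cube, and $LR$. The excess squared risk of an estimate $\hat f$ is $\|\hat f-f\|_P^2=\int(\hat f-f)^2dP$.

Siahkamari et al. (2020) showed that DC functions can be fitted by a quadratic program. Their main statistical result (Theorem 3) bounds the excess risk, with probability $1-\delta$, by
$$O\big((n/d)^{-2/(d+4)}\log(n/d)\big)+O\big(\sqrt{\log(1/\delta)/n}\big).$$
They also argue informally that the rate improves when the covariates have low-dimensional structure.

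This leaves two questions. One is whether an efficient method can attain the best worst-case rate. The stronger one is whether it can exploit all the structure that the covariates happen to have. To pose the second, define
$$\mathcal R_n(P)=\inf_{\tilde f}\ \sup_{f,\ \text{noise}}\ \mathbb E\|\tilde f-f\|_P^2,\qquad \mathcal R_n(\Omega)=\sup_{P:\,P(\Omega)=1}\mathcal R_n(P).$$
The infimum runs over all estimators, which may know $P$ and use unlimited computation. The supremum runs over the noise laws allowed above, and only over *convex* $L$-Lipschitz $f$ bounded by $M$. These quantities are therefore lower bounds for DC regression.

Our main result, Theorem 1, is that one efficient estimator satisfies
$$\|\hat f-f\|_P^2\le C_d\Big(\min\{\mathcal R_n(\operatorname{supp}P),\ \log(2n)\,\mathcal R_n(P)\}+\frac{M^2\log(1/\delta)}n\Big)$$
with probability $1-\delta$, for every $P$ and every admissible $f\in\mathcal{DC}_L$. This has three consequences.

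1. The worst-case rate is $n^{-4/(d+4)}$. This doubles the earlier exponent, removes the logarithm, and is optimal.
2. Adaptation requires no density, manifold or doubling assumption. Any rate achievable on a given support is achieved by this estimator.
3. On every support, DC regression has the same minimax risk as convex regression, up to the factor $C_d$.

The method first partitions the covariates using a convex function computed from them alone. It then runs a Lasso over a local Fourier dictionary in each cell. Finally it projects the fitted values onto $\mathcal{DC}_L$.

### 1.1 Connections to Earlier Methods

**DC regression.** Our last step uses the linear constraints and the interpolant of Siahkamari et al. (2020). Balázs (2026) gives a tractable DC-valued estimator of Lipschitz functions. Its rate is $n^{-2/(k+2)}$ up to logarithms, where $k$ is the intrinsic dimension. Balázs (2022) obtains this Lipschitz rate for convex regression. Neither bound reflects the second-order regularity of $\mathcal{DC}_L$.

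**Convex regression.** The minimax rate on the cube is $n^{-4/(d+4)}$ (Bronshtein, 1976; Balázs et al., 2015). A search over an exponentially large net attains it, also for $\mathcal{DC}_L$. Least squares is slower by a power of $n$ when $d\ge5$ (Kur et al., 2024; Wang, 2026).

The closest algorithmic work is that of Kur and Putterman (2022). For $d\geq 5$ they attain this rate up to $(\log n)^{O(d)}$ in time $n^{O(d)}$. They assume a convex $f$ and a known design density bounded above and below. They too make local fits before imposing the shape constraint. Their local error estimates rely on convexity of $f$, which is unavailable here.

**Convex geometry.** Our local norms are a functional version of Macbeath regions. Arya et al. (2019) count such regions by comparing primal and dual volumes, and Abdelkader and Mount (2023) build partitions of unity on them. Both ideas enter Proposition 1. Our use of the log-Laplace transform follows Klartag (2006) and Bubeck and Eldan (2015).

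**Penalised least squares.** We use a Lasso bound that needs no condition on the dictionary, in the spirit of Massart and Meynet (2011). The passage from empirical to population norms is the localisation argument of Bartlett et al. (2005).

## 2 A brief account of the local geometry of convex functions

Rescaling, we take $L=R=1$, so $M\ge1$. The letters $c,C$ and the relation $\asymp$ involve positive constants that depend only on $d$. We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for its closed unit ball.

A *potential* is a convex $\psi:\mathbb R^d\to\mathbb R$ whose conjugate $\psi^*$ has a bounded domain with non-empty interior. It is a *unit potential* if that domain lies in $\mathbb B$. Given a potential and a *height* $t>0$, put
$$U_x(a)=\psi(x)+\psi^*(a)-\langle a,x\rangle\ge0,\qquad K_t(x)=\{a:U_x(a)\le t\}.$$
The convex body $K_t(x)$ consists of the slopes $a$ with $\psi(x')\ge\psi(x)+\langle a,x'-x\rangle-t$ for all $x'$. Since $U_x$ is convex and vanishes on $\partial\psi(x)$,
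$$K_{st}(x)-a_0\subset s\,(K_t(x)-a_0)\qquad\text{for }s\ge1,\ a_0\in\partial\psi(x).\tag{1}$$
Define a local norm and its balls by
$$\|y\|_x=\frac1t\max_{a,a'\in K_t(x)}\langle a-a',y\rangle,\qquad W(x,s)=\{x+y:\|y\|_x\le s\}.$$

By John's theorem, every convex body contains an ellipsoid whose $d$-fold dilate contains the body. Allowing a factor $2$ for computation, we obtain a positive definite matrix $T_x$ with
$$12\|y\|_x\le|T_xy|\le24d\,\|y\|_x,\qquad \det(tT_x)\asymp\operatorname{vol}K_t(x).\tag{2}$$

**Lemma 1.** *For every potential and height:*

(a) *If $a_0\in\partial\psi(x)$ and $\|y\|_x\le1$, then $0\le\psi(x+y)-\psi(x)-\langle a_0,y\rangle\le t$.*

(b) *If $x'\in W(x,1/2)$, then $K_t(x')\subset K_{2t}(x)$ and $K_t(x)\subset K_{2t}(x')$. Hence the norms at $x$ and $x'$ agree within a factor $2$, and the volumes of $K_t$ within a factor $2^d$.*

(c) *There is a smooth convex $F$, the* smoothing *of $\psi$, with $\nabla F(x)\in K_{Ct}(x)$ and $y^\top\nabla^2F(x)y\asymp t\|y\|_x^2$ for all $x,y$.*

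Fix $r=1/(24d)$. A *net* of a bounded set is built greedily: pick a point $v_j$ of the set that is not yet covered, cover $W(v_j,r)$, and repeat. The points of the set first covered at step $j$ form the *cell* with *centre* $v_j$.

Fix also a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $2\mathbb B$ and is supported in $3\mathbb B$. Set $\chi_j(x)=\chi(T_{v_j}(x-v_j))$.

**Lemma 2.** *A net is finite and has the following properties.*

(a) *The sets $W(v_j,r/5)$ are disjoint. Each $W(v_j,1/2)$ meets at most $C$ of the sets $W(v_l,1/2)$.*

(b) *The function $\chi_j$ equals $1$ on $W(v_j,2r)$ and is supported in $W(v_j,1/4)$. Its directional derivatives satisfy $|\partial_y^k\chi_j(x)|\le C\|y\|_x^k$ for $k\le d+2$.*

(c) *If $x$ is in the cell with centre $v$, then $\partial\psi(x)\subset K_{2t}(v)$ and*
$$\operatorname{vol}K_{2t}(v)\le2^d\operatorname{vol}K_t(v)\le4^d\operatorname{vol}K_t(x).$$

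Both lemmas are proved in Appx. A.

We also use semi-discrete optimal transport (Aurenhammer et al., 1998). Let $p$ be a probability measure with masses $p_i>0$ at finitely many distinct points $x_i$. Then there are numbers $z_i$ for which the sets
$$Q_i=\{a\in\mathbb B:\langle a,x_i\rangle-z_i\ge\langle a,x_j\rangle-z_j\text{ for all }j\}$$
have volumes $p_i\operatorname{vol}\mathbb B$. The *transport potential* of $p$ is the unit potential whose conjugate is $\max_j(\langle a,x_j\rangle-z_j)$ on $\mathbb B$ and $+\infty$ elsewhere. Its subdifferential at $x_i$ contains $Q_i$, and the $Q_i$ have disjoint interiors.

### 2.1 Expressive Power of Local Fourier Series

Up to a bounded error, the Fourier $\ell_1$ norm of a convex function is at most linear in its number of distinguishable gradients. Linearity is what will allow us to add the bounds over cells.

**Proposition 1.** *Let $u$ be convex and continuously differentiable on $\mathbb R^d$, with $u(0)=0$ and $\nabla u(0)=0$. Let $\mu$ be the largest number of points of $\nabla u(5\mathbb B)$ at mutual distances at least $1$. Then $|\nabla u|\le\mu$ on $5\mathbb B$, and there is a real-valued series $p(\xi)=\sum_{\omega\in\mathbb Z^d}p_\omega e^{\mathrm i\langle\omega,\xi\rangle}$ with*
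$$\sup_{2\mathbb B}|u-p|\le1,\qquad\sum_\omega(1+|\omega|)^{1/4}|p_\omega|\le C\mu.$$

The proof, in Appx. B, expands $u$ into smooth bumps. Only $C\sqrt{\mu/s}$ bumps are needed at each dyadic amplitude $s$.

## 3 Algorithms

Suppose the cells $I$, with centres $v_I$, come from a potential at height $t$. Write $m_I=\operatorname{vol}K_t(v_I)$. We will show that a Lipschitz convex function has local complexities $\mu_I$ with $\sum_I m_I\mu_I\le C$. Estimating it on a cell of $n_I$ points costs about $(M^2+n_It^2)\mu_I$.

We therefore want a potential for which $m_I$ is large, both absolutely and relative to $n_I$. Points where this fails are postponed to a larger height.

### 3.1 Computing the partition

Let $\mathcal I\subset[n]$ be non-empty, $t>0$ and $N\ge1$. Let $w_i$ be the fraction of indices $j\in\mathcal I$ with $x_j=x_i$. Consider the following program in scalars $z_i$, vectors $a_i,b_i$ and symmetric matrices $A_i,B_i$:
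$$\min\ \sum_{i\in\mathcal I}\big(1-(N\det B_i)^{1/d}\big)_+\tag{3}$$
subject to, for all $i,j\in\mathcal I$,
$$\begin{aligned}
&\text{(i)}&&z_j-z_i\ge\langle a_i,x_j-x_i\rangle+|A_i(x_j-x_i)|,\\
&\text{(ii)}&&z_j-z_i+t\ge\langle b_i,x_j-x_i\rangle+|B_i(x_j-x_i)|,\\
&\text{(iii)}&&|a_i|,|b_i|\le1,\quad 0\preceq A_i,B_i\preceq\mathrm{Id},\quad\det A_i\ge(4d)^{-d}w_i.
\end{aligned}$$
The program is convex, because $\det^{1/d}$ is concave on positive semidefinite matrices.

A *round* finds a feasible point within $1/8$ of the optimal value. It calls $i$ *served* if $N\det B_i\ge2^{-d}$. An unserved index contributes more than $1/2$ to the objective, so
$$\#\{\text{unserved indices}\}\le2\cdot(\text{optimal value})+1/4.\tag{4}$$
The round then forms the potential $\psi$ whose conjugate is $\max_{j\in\mathcal I}(\langle a,x_j\rangle-z_j)$ on $[-2,2]^d$ and $+\infty$ elsewhere. It splits the served indices into cells using a net for $\psi$ at height $t$.

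For any potential, write $\kappa_\psi(x)=(\operatorname{vol}K_t(x)/\operatorname{vol}\mathbb B)^{1/d}$.

**Proposition 2.**

(a) *Program (3) is feasible. For every unit potential $\psi'$, its value is at most*
$$\sum_{i\in\mathcal I}\big(1-N^{1/d}\kappa_{\psi'}(x_i)/(2d)\big)_+.$$
*The value is zero if $t\ge4\sqrt d$ or $N\ge(4d)^dn$.*

(b) *A cell $I$ of the round containing $n_I$ indices has $m_I\ge c\max\{1/N,\ n_I/\#\mathcal I\}$.*

*Proof.* (a) Average $\psi'$ with the transport potential of the empirical law on $\mathcal I$. Let $z_i$ be the value of the average at $x_i$. Its subdifferential there has volume at least $2^{-d}w_i\operatorname{vol}\mathbb B$, and its set $K_t(x_i)$ has volume at least $2^{-d}\kappa_{\psi'}(x_i)^d\operatorname{vol}\mathbb B$. Both sets lie in $\mathbb B$.

Take their John ellipsoids as $a_i+A_i\mathbb B$ and $b_i+B_i\mathbb B$. This loses at most a factor $d^d$ in volume, which gives feasibility and the bound.

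If $t\ge4\sqrt d$, we may instead take $b_i=0$ and $B_i=\mathrm{Id}$, since $|x_i-x_j|\le2\sqrt d$. If $N\ge(4d)^dn$, take $b_i=a_i$ and $B_i=A_i$.

(b) By (i), the index $i$ attains the maximum defining $\psi^*$ throughout $a_i+A_i\mathbb B$. So $\psi(x_i)=z_i$, this ellipsoid lies in $\partial\psi(x_i)$, and the ellipsoids of distinct points have disjoint interiors. Lemma 2(c) and (iii) give $m_I\ge c\,n_I/\#\mathcal I$.

By (ii), $b_i+B_i\mathbb B\subset K_t(x_i)$. The centre of $I$ is served, so $m_I\ge c/N$. ∎

A *run* with parameters $(t_0,N)$ starts with $\mathcal I=[n]$ and $t=t_0$. It performs a round, removes the served indices, doubles $t$, and repeats until no index remains. If $\mathcal I_t$ is the set entering the round at height $t$, the *cost* of the run is
$$\Delta=\sum_{\text{rounds}}\big(t^2\,\#\mathcal I_t+M^2N\big).$$

We try every $t_0=4\sqrt d\,2^{-j}\ge n^{-1/2}$ with integer $j\ge0$, and every $N\in\{1,2,4,\dots\}$ up to $2(4d)^dn$. By Proposition 2(a) and (4), each run ends by height $4\sqrt d$. We keep the run of least cost, and from now on $\Delta$ denotes that cost. The responses have not been used so far.

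### 3.2 Penalised Fitting and Projection

For a cell $I$ formed at height $t$, put $T_I=T_{v_I}$ and use coordinates $\xi=T_I(x-v_I)$. By (2), the cell lies in $\{|\xi|\le1\}$, and $\|tT_I\|_{\rm op}\le C$.

List the functions $\cos\langle\omega,\xi\rangle$ and $\sin\langle\omega,\xi\rangle$ for $\omega$ in
$$\Lambda_I=\{\omega\in\mathbb Z^d:|tT_I\omega|\le n^{1/d}\},$$
in order of increasing $|\omega|$. Let $e_{I,1},e_{I,2},\ldots\in\mathbb R^n$ be their values on $I$, extended by zero.

Let $\mathcal H$ be the space of vectors $h=\ell+\sum\beta_{I,l}e_{I,l}$, where $\ell$ is an affine function of $x$ on each cell. Define a seminorm on $\mathcal H$ by
$$\operatorname{pen}(h)=\min\sum_{I,l}\lambda_{I,l}|\beta_{I,l}|,\qquad\lambda_{I,l}=4M\sqrt{n_I\log(l+1)},$$
the minimum being over such representations of $h$. The second stage computes
$$\hat h\in\arg\min_{h\in\mathcal H}\ \tfrac12|y-h|^2+\operatorname{pen}(h).\tag{5}$$

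The last stage minimises $|\hat y-\hat h|^2$ over new variables $\hat y_i,z_i,a_i,b_i$ subject to
$$\begin{aligned}
&\hat y_i-\hat y_j+z_i-z_j\ge\langle a_j,x_i-x_j\rangle,\qquad z_i-z_j\ge\langle b_j,x_i-x_j\rangle,\\
&\|a_i\|_1\le1,\qquad\|b_i\|_1\le1,\qquad|\hat y_i|\le M\qquad(i,j\in[n]).
\end{aligned}\tag{6}$$
It returns
$$\hat f(x)=\max_i\{\langle a_i,x-x_i\rangle+\hat y_i+z_i\}-\max_i\{\langle b_i,x-x_i\rangle+z_i\}.\tag{7}$$

As in Proposition 2 of Siahkamari et al. (2020), the $i$-th terms attain both maxima at $x_i$, so $\hat f(x_i)=\hat y_i$. Moreover, $\hat y_i=f(x_i)$ is feasible, using the values and subgradients of the convex parts of $f$. Clearly $\hat f\in\mathcal{DC}_1$, and $|\hat f|\le M+4\le5M$ on the cube.

We write $\mathbf g=(g(x_i))_{i\in[n]}$ for the vector of sample values of a function $g$.

**Proposition 3.** *There are at most $C\Delta/M^2$ cells. For every $g\in\mathcal{DC}_1$ there is $h\in\mathcal H$ with*
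$$|\mathbf g-h|^2\le C\Delta,\qquad\|\mathbf g-h\|_\infty\le C,\qquad\operatorname{pen}(h)\le C\Delta.$$

*Proof.* It suffices to treat one convex part $\phi$ of $g$ and one round. Let $t$ be the height of the round and $F$ the smoothing of its potential. Mollifying, at a uniform cost of at most $t$, we may assume $\phi$ is smooth. In the coordinates of the cell $I$, put
$$u(\xi)=\frac{\phi(x)-\phi(v_I)-\langle\nabla\phi(v_I),x-v_I\rangle}{t},\qquad q(\xi)=\frac{F(x)}t.$$
Let $\mu_I\ge1$ be the number that Proposition 1 attaches to $u$.

*Adding the complexities.* The set $\{|\xi|\le6\}$ lies in $W(v_I,1/2)$. By Lemma 1 and (2), $c\,\mathrm{Id}\preceq\nabla^2q\preceq C\,\mathrm{Id}$ there.

Let $\xi\in5\mathbb B$, and let $a$ be within a small distance $c$ of $\nabla(u+q)(\xi)$. By strong convexity, $u+q-\langle a,\cdot\rangle$ is larger on the boundary of $\xi+\mathbb B$ than at $\xi$. It therefore has an interior minimum, and $a\in\nabla(u+q)(6\mathbb B)$.

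Apply this at $\mu_I$ points whose gradients $\nabla u$ are $1$-separated. Since $\nabla q$ varies by at most $C$, the resulting balls have bounded overlap. Thus $\operatorname{vol}\nabla(u+q)(6\mathbb B)\ge c\mu_I$. Returning to the original coordinates multiplies volumes of gradient images by $\det(tT_I)\asymp m_I$, so
$$\operatorname{vol}\nabla(\phi+F)\big(W(v_I,1/2)\big)\ge c\,m_I\mu_I.$$
The map $\nabla(\phi+F)$ is injective, and its image lies in $C\mathbb B$. Lemma 2(a) now gives
$$\sum_Im_I\mu_I\le C.\tag{8}$$
By Proposition 2(b), the round has at most $CN$ cells, and $\mu_I\le Cn$.

*Restricting the frequencies.* Fix an even Schwartz probability density $\varrho$ whose Fourier transform is supported in $\mathbb B$. With $p$ from Proposition 1, put
$$\bar p(\xi)=\int p(\xi+tn^{-1/d}T_I\eta)\,\varrho(\eta)\,d\eta.$$
Its coefficients vanish outside $\Lambda_I$ and are no larger in modulus than those of $p$.

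Let $|\xi|\le1$. If $|\eta|\le cn^{1/d}$, the shifted argument stays in $2\mathbb B$. The shift moves $x$ by $tn^{-1/d}\eta$, so it changes $u$ by at most $2|\eta|$. The remaining $\eta$ have $\varrho$-mass at most $C/n$, while $\|p\|_\infty+|u(\xi)|\le C\mu_I\le Cn$. Hence $|\bar p-u|\le C$ on $\mathbb B$.

*The penalty.* On $I$, let $h$ be the tangent plane of $\phi$ at $v_I$ plus $t\bar p$. It is within $Ct$ of $\phi$ at every point of $I$. This gives both approximation bounds, since $t\le4\sqrt d$.

An element of frequency $\omega$ has position $l\le C(1+|\omega|)^d$ in the list, so $\sqrt{\log(l+1)}\le C(1+|\omega|)^{1/4}$. The round thus contributes to the penalty at most
$$C\sum_IMt\sqrt{n_I}\,\mu_I\le C\sum_I(M^2+n_It^2)\mu_I\le C(M^2N+t^2\#\mathcal I_t)\sum_Im_I\mu_I,$$
by Proposition 2(b). Apply (8) and sum over the rounds. ∎

### 3.3 Computational Complexity

**Training.** There are at most $C\log^3(2n)$ instances of (3). Each is a conic program with $O(nd^2)$ variables and $O(n^2)$ second-order cone constraints, together with semidefinite-representable conditions on $d\times d$ matrices.

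Merge repeated points and fix one $z_i$, which makes the feasible set bounded. Take the point constructed in Proposition 2(a), multiply each $A_i$ by $3/4$, and set $(b_i,B_i)=(a_i,A_i)$. This point is strictly feasible, with slack at least $c\min\{1,\min_{i\ne j}|x_i-x_j|\}/n$. Standard polynomial-time methods therefore apply.

Each $K_t(x_i)$ is a polytope with at most $n+2d$ facets, so the local norms and the matrices $T_I$ are also computable in polynomial time. Comparing lattice points with volume gives $\#\Lambda_I\le Cn/\det(tT_I)\le Cn^2$. These points can be listed by searching through adjacent lattice cubes that meet the defining ellipsoid.

Thus (5) is a Lasso with at most $Cn^3$ features, and (6) is a quadratic program. Solving both to additive accuracy $M^2\le\Delta$ changes only the constants below. The total time is $C$ times a polynomial of absolute degree in $n$ and the bit length of the input.

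**Prediction.** Evaluating (7) takes $O(nd)$ operations. The partition and the dictionary need not be stored.

## 4 Analysis

Proposition 3 bounds everything in terms of the cost $\Delta$. We now compare $\Delta/n$ with the minimax risk.

**A lower bound on risk.** The smoothing of a potential stays convex when it is perturbed separately near each centre of a net. Every net therefore gives a lower bound.

**Lemma 3.** *There is $C_1=C_1(d)$ such that, for every law $P$ on the cube, every unit potential, every height $t\le4\sqrt d$ and every net $(v_j)$,*
$$\frac{M^2}n\le C_1\mathcal R_n(P),\qquad\sum_j\min\Big\{t^2P\big(W(v_j,2r)\big),\frac{M^2}n\Big\}\le C_1\mathcal R_n(P).$$

**The partition is not wasteful.** If no potential gives a large lower bound, then duality produces one that makes (3) small. Write $|\nu|$ for the total mass of a measure.

**Lemma 4.** *Fix a height $t$, a finitely supported measure $\nu_0$, and numbers $N_0\ge1$, $\alpha\ge0$. Suppose that for every measure $\nu\le\nu_0$ with $|\nu|>\alpha$, every unit potential and every net of $\operatorname{supp}\nu$, the cells of mass less than $|\nu|/N_0$ have total mass at most $|\nu|/2$. Then for each $\alpha'>\alpha$ some unit potential $\psi$ satisfies*
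$$\int\big(1-8N_0^{1/d}\kappa_\psi\big)_+\,d\nu_0\le\alpha'.$$

Both lemmas are proved in Appx. C. Put
$$\bar\rho=\min\{\mathcal R_n(\operatorname{supp}P),\ \log(2n)\,\mathcal R_n(P)\}.$$

**Proposition 4.** *We have $\mathbb E\Delta\le Cn\bar\rho$. For every $\tau>0$, $\Delta\le C(n\bar\rho+\tau)$ with probability at least $1-e^{-\tau}$.*

*Proof.* We treat the two terms of the minimum in turn, taking $\rho=C_1\mathcal R_n(\operatorname{supp}P)$ and then $\rho=C_1\mathcal R_n(P)$. In both cases $\rho\ge M^2/n\ge1/n$.

If $\rho\ge16d$, the run $(4\sqrt d,1)$ costs at most $2n\rho$ and we are done. Otherwise, let $t_0$ be the least height in the grid with $t_0^2>\rho$, so that $t_0^2\le4\rho$. Let $N_0=2n\rho/M^2$, and let $N$ be the least power of two with $N\ge(32d)^dN_0$. Then
$$nt_0^2+M^2N\le Cn\rho.\tag{9}$$
If $N$ is beyond its grid, the largest grid value finishes in one round, at a cost bounded by (9). So we may assume that the run $(t_0,N)$ is tried.

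*The support.* Take any unit potential, and a net at height $t_0$ with $m$ centres among the sample points. Apply Lemma 3 to the uniform law on these centres. This gives $\min\{t_0^2,mM^2/n\}\le\rho$, and so $m\le N_0/2$.

The hypothesis of Lemma 4 therefore holds for $\nu_0=\sum_i\delta_{x_i}$ and $\alpha=0$. Taking $\alpha'=1/4$ and using Proposition 2(a), the first program has value at most $1/4$. By (4), every index is served. Hence $\Delta\le Cn\rho$ almost surely.

*The individual law.* Let $\pi$ round the cube to a finite subset, with $|\pi(x)-x|\le rt_0/2$. At heights $t\ge t_0$, every local norm of every unit potential is at most $2|\cdot|/t$. So $\pi(x)-x$ has local norm at most $r$.

Let $\nu_0$ be the image of $P$ under $\pi$. Fix a grid height $t\ge t_0$ and put $\alpha=2\rho/t^2$. We check the hypothesis of Lemma 4. Its mass condition is unchanged by scaling $\nu$, so we may scale $\nu\le\nu_0$ down to total mass $\alpha$.

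The cells in question then have mass below $\alpha/N_0=M^2/(nt^2)$. The mass of the cell with centre $v_j$ is also at most $P(W(v_j,2r))$. By Lemma 3, these cells have total mass at most $\rho/t^2=\alpha/2$, as required.

Lemma 4 gives a unit potential $\psi_t$, not depending on the sample, such that
$$\zeta_t(x)=\big(1-8N_0^{1/d}\kappa_{\psi_t}(\pi(x))\big)_+\quad\text{satisfies}\quad\int\zeta_t\,dP\le3\rho/t^2.$$
By Lemma 1(b), $\kappa_{\psi_t}(x)\ge\kappa_{\psi_t}(\pi(x))/2$. Whichever indices enter the round at height $t$, Proposition 2(a) and (4) give
$$\#\mathcal I_{2t}\le2\sum_{i=1}^n\zeta_t(x_i)+1/4.$$

There are at most $C\log(2n)$ heights, and their squares sum to at most $C$. With $\zeta=8\sum_tt^2\zeta_t$, it follows that
$$\Delta\le Cn\rho\log(2n)+\sum_{i=1}^n\zeta(x_i),\qquad0\le\zeta\le C,\qquad\int\zeta\,dP\le C\rho\log(2n).$$
Taking expectations and applying Bernstein's inequality completes the proof. ∎

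### 4.1 Statistical risk

**Theorem 1.** *For each $d$ there is $C_d$ with the following property. Let $n\ge1$, $M\ge LR$ and $\delta\in(0,1)$. Let $P$ be any law on $[-R,R]^d$, let $f\in\mathcal{DC}_L$ be bounded by $M$ on the cube, and let the noise be as in §1. Then the estimator (7) lies in $\mathcal{DC}_L$, and with probability at least $1-\delta$,*
$$\|\hat f-f\|_P^2\le C_d\Big(\min\{\mathcal R_n(\operatorname{supp}P),\ \log(2n)\,\mathcal R_n(P)\}+\frac{M^2\log(1/\delta)}n\Big).$$
*The same bound without the last term holds in expectation.*

*Proof.* We use two further lemmas, proved in Appx. D. The first controls the noise. Define the closed convex set
$$\mathcal C=\{v\in\mathbb R^n:\langle v,h\rangle\le\operatorname{pen}(h)\text{ for all }h\in\mathcal H\},$$
and let $D=\operatorname{dist}(\varepsilon,\mathcal C)$. Then
$$|\langle\varepsilon,h\rangle|\le D|h|+\operatorname{pen}(h)\qquad(h\in\mathcal H).\tag{10}$$

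**Lemma 5.** *Fix the covariates. If $\varepsilon$ has independent centred coordinates bounded by $M$, then $\mathbb ED^2\le C\Delta$. Also, $D^2\le C(\Delta+M^2\tau)$ with probability at least $1-e^{-\tau}$.*

The second passes from the sample to the population. Let $\mathcal G$ consist of the functions in $\mathcal{DC}_2$ bounded by $6M$ on the cube.

**Lemma 6.** *With probability at least $1-e^{-\tau}$, every $g\in\mathcal G$ satisfies*
$$\|g\|_P^2\le\frac2n|\mathbf g|^2+C\Big(\bar\rho+\frac{M^2\tau}n\Big).$$

Let $h$ be the approximation of $f$ from Proposition 3. Optimality in (5), followed by (10), gives
$$\begin{aligned}
\tfrac12|\hat h-\mathbf f|^2&\le\tfrac12|h-\mathbf f|^2+\langle\varepsilon,\hat h-h\rangle+\operatorname{pen}(h)-\operatorname{pen}(\hat h)\\
&\le\tfrac12|h-\mathbf f|^2+D|\hat h-h|+2\operatorname{pen}(h).
\end{aligned}$$
Hence $|\hat h-\mathbf f|^2\le C(\Delta+D^2)$. Since $\mathbf f$ is feasible in (6), we have $|\hat y-\mathbf f|\le2|\hat h-\mathbf f|$.

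Now apply Lemma 6 to $\hat f-f\in\mathcal G$, together with Lemma 5 and Proposition 4, each with $\tau=\log(3/\delta)$. Since $M^2/n\le C\bar\rho$ by Lemma 3, this gives the stated bound. Integrating the tail gives the bound in expectation. ∎

**On adaptivity.** Any upper bound on the minimax risk, however inefficiently obtained, now applies to (7).

**Corollary 1.** *Fix $d,L,R,M$. Let $\mathcal M$ be a fixed finite union of images of $[0,1]^k$, $k\geq1$, under maps into the cube with Lipschitz derivatives. Uniformly over $f$, the expected excess risk of (7) is:*

(a) *$O(n^{-4/(d+4)})$, uniformly over all $P$;*

(b) *$O(n^{-4/(k+4)})$, uniformly over $P$ supported on $\mathcal M$;*

(c) *$O\big((n^{-4/(k+4)}+p^{d/(d+4)}n^{-4/(d+4)})\log n\big)$, uniformly over $p\in[0,1]$ and $P$ with $P(\mathcal M)\ge1-p$.*

*Proof.* By Bernstein's inequality and a union bound, least squares over a finite set $G$ of uniformly bounded functions has risk
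$$O\Big(\min_{g\in G}\|g-f\|_P^2+\frac{\log(2\#G)}n\Big).$$
Uniformly bounded, uniformly Lipschitz convex functions on a $k$-dimensional cube have sup-norm $\epsilon$-nets of log-cardinality $O(\epsilon^{-k/2})$ (Bronshtein, 1976). Taking $k=d$ and $\epsilon=n^{-2/(d+4)}$ bounds the minimax risk in (a).

Let $\gamma$ be one of the maps defining $\mathcal M$, and let $\phi$ be convex and $L$-Lipschitz. For a constant $A$ independent of $\phi$, the function $\phi(\gamma(u))+A|u|^2$ is Lipschitz. It is also convex, as one sees by writing $\phi$ as a supremum of affine functions. So on $\mathcal M$ the nets have log-cardinality $O(\epsilon^{-k/2})$, which bounds the minimax risk in (b).

For (c), use this net on $\mathcal M$ and a net of accuracy $\min\{1,(np)^{-2/(d+4)}\}$ off it. Theorem 1 transfers all three bounds to (7). ∎

Part (a) is faster than the lower bound $n^{-2/(d+2)}$ quoted by Siahkamari et al. (2020). That bound concerns Lipschitz functions, and it does not hold on a DC ball of fixed radius. Their seminorm ball of radius $L$ contains the convex $L$-Lipschitz functions and is contained in our $\mathcal{DC}_L$. Both our upper and our lower bounds therefore apply to it.

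**On unknown $L$.** Run the method on half of the data with $(L,M)$ replaced by $(2^jM/R,\,2^jM)$, for $0\le j\le\log_2n$. Clip the estimates to $[-M,M]$, and choose among them by least squares on the other half. By the finite-class bound just used, this costs a constant factor plus $O(\log\log n/n)$. The rates of Corollary 1 thus hold for every fixed $L$ without knowing it.

## 5 Discussion

We have shown that one piecewise linear estimator, computed by convex programming, is minimax for DC regression on every support up to a factor depending on $d$. It is within a further logarithm of minimax for every covariate law. The two bounds meet because the same potentials generate both the hard instances and the partitions.

**Limitations.** We do not know whether the factor $\log(2n)$ for individual laws can be removed. It comes from treating the dyadic heights separately. The constants $C_d$ are large and have not been optimised, so the improvement is in the dependence on $n$ and on the design at each fixed dimension. Training is also more expensive than the single quadratic program of Siahkamari et al. (2020), and we have not tested the method on data.

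## References

- Abdelkader, A. and Mount, D. M. (2023). Smooth distance approximation. arXiv:2308.08791.
- Arya, R., Arya, S., da Fonseca, G. D. and Mount, D. M. (2019). Optimal bound on the combinatorial complexity of approximating polytopes. arXiv:1910.14459.
- Aurenhammer, F., Hoffmann, F. and Aronov, B. (1998). Minkowski-type theorems and least-squares clustering. *Algorithmica* 20.
- Balázs, G. (2022). Adaptively partitioning max-affine estimators for convex regression. *AISTATS*.
- Balázs, G. (2026). Near-optimal delta-convex estimation of Lipschitz functions. *JMLR* 27(134).
- Balázs, G., György, A. and Szepesvári, C. (2015). Near-optimal max-affine estimators for convex regression. *AISTATS*.
- Bartlett, P. L., Bousquet, O. and Mendelson, S. (2005). Local Rademacher complexities. *Ann. Statist.* 33.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
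- Bronshtein, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Math. J.* 17.
- Bubeck, S. and Eldan, R. (2015). The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*.
- Klartag, B. (2006). On convex perturbations with a bounded isotropic constant. *Geom. Funct. Anal.* 16.
- Kur, G., Gao, F., Guntuboyina, A. and Sen, B. (2024). Convex regression in multidimensions: suboptimality of least squares estimators. *Ann. Statist.* 52.
- Kur, G. and Putterman, E. (2022). An efficient minimax optimal estimator for multivariate convex regression. *COLT*.
- Massart, P. and Meynet, C. (2011). The Lasso as an ℓ₁-ball model selection procedure. *Electron. J. Stat.* 5.
- Siahkamari, A., Gangrade, A., Kulis, B. and Saligrama, V. (2020). Piecewise linear regression via a difference of convex functions. *ICML*. arXiv:2007.02422.
- Wang, X. (2026). Risk and bias of least squares in convex and Lipschitz regression. arXiv:2612.35456.

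# Appendix

## A Proofs Omitted from §2

### A.1 Proof of Lemma 1

Fix $a_0\in\partial\psi(x)$. By (1),
$$|\langle a-a_0,y\rangle|\le\|y\|_x\max\{t,U_x(a)\}.\tag{11}$$

(a) The quantity to be bounded is $E=\sup_a\{\langle a-a_0,y\rangle-U_x(a)\}$. By (11), it lies in $[0,t\|y\|_x]$.

(b) With $y=x'-x$, we have $U_{x'}(a)=U_x(a)+E-\langle a-a_0,y\rangle$. If $U_x(a)\le t$, then $U_{x'}(a)\le2t$. If $U_{x'}(a)\le t$, then $U_x(a)\le t+\frac12\max\{t,U_x(a)\}$, so $U_x(a)\le2t$. The comparisons of norms and volumes follow from (1).

(c) Put
$$F(x)=t\log\int\exp\big((\langle a,x\rangle-\psi^*(a))/t\big)\,da.$$
Let $a$ have density proportional to $e^{-U_x/t}$. Then $\nabla F(x)=\mathbb Ea$ and $\nabla^2F(x)=\operatorname{Cov}(a)/t$.

By (1), $\operatorname{vol}K_{st}(x)\le s^d\operatorname{vol}K_t(x)$ for $s\ge1$. Integrating over level sets gives
$$\int e^{-U_x/t}\asymp\operatorname{vol}K_t(x),\qquad\mathbb E\,U_x(a)^2\le Ct^2.$$
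Jensen's inequality yields $\nabla F(x)\in K_{Ct}(x)$, and (11) yields $\operatorname{Var}\langle a,y\rangle\le Ct^2\|y\|_x^2$.

For the reverse bound, the density is at least $c/\operatorname{vol}K_t(x)$ on $K_t(x)$. Shrink this body by a factor $4$ towards a maximiser of $\langle\cdot,y\rangle$, and separately towards a minimiser. Each copy has probability at least $c$. The values of $\langle\cdot,y\rangle$ on the two copies differ by at least $t\|y\|_x/2$. Hence the variance is at least $ct^2\|y\|_x^2$. ∎

### A.2 Proof of Lemma 2

Suppose $W(v_j,s)$ meets $W(v_l,s)$, where $s\le1/2$. By Lemma 1(b), the norms at the two centres agree within a factor $4$. So $\|v_l-v_j\|_{v_j}\le5s$.

For $j<l$ and $s=r/5$, this contradicts the choice of $v_l$. The sets $W(v_j,r/5)$ are thus disjoint. Since $\operatorname{dom}\psi^*$ is bounded, they contain Euclidean balls of a common radius about their centres, so the net is finite.

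Now take $s=1/2$ and measure in the norm at $v_j$. The neighbouring centres are within $5/2$ of $v_j$, and the balls of radius $r/20$ around them are disjoint. Comparing volumes proves (a).

Part (b) follows from (2), the chain rule and Lemma 1(b). Part (c) follows from (1) and Lemma 1(b). ∎

## B Proof of Proposition 1

**The gradient set.** The set $\Gamma=\nabla u(5\mathbb B)$ is connected and contains $0$. It contains a point at each integer distance from $0$ up to $\max_\Gamma|\cdot|$. These points are $1$-separated, so $\Gamma\subset\mu\mathbb B$.

Let $s$ range over $1,2,4,\dots,\bar s$, where $\mu\le\bar s<2\mu$. Take a maximal $4s$-separated subset of $\Gamma$. If it has $m\ge2$ points, connectedness supplies points of $\Gamma$ at distances $0,1,\dots,s$ from each. All of these are $1$-separated, so $ms\le\mu$. In every case,
$$\Gamma\text{ is covered by at most }2\mu/s\text{ balls of radius }4s.\tag{12}$$

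**The local norms.** Replace $u$ by the supremum of its tangent planes at points of $5\mathbb B$. This leaves it unchanged on $5\mathbb B$ and makes it $\mu$-Lipschitz. Let $\|\cdot\|_{\xi,s}$ and $W_s$ be the norms and balls of the potential $\psi_s=u+s|\cdot|$ at height $s$. We claim that, for $\xi\in4\mathbb B$,
$$\tfrac14|y|\le\|y\|_{\xi,s}\le\frac{6\mu}s|y|,\qquad\|y\|_{\xi,2s}\le\|y\|_{\xi,s}.\tag{13}$$

For the first inequality, let $a_0$ be a subgradient of $|\cdot|$ at $\xi$. Since $|\xi|-\langle a,\xi\rangle\le8$ for $a\in\mathbb B$, the set $K_s^{\psi_s}(\xi)$ contains $\nabla u(\xi)+s(\frac78a_0+\frac18\mathbb B)$. The second holds because $\psi_s$ is $3\mu$-Lipschitz. For the third, the identity $\psi_{2s}+u=2\psi_s$ gives
$$K_{2s}^{\psi_{2s}}(\xi)+\nabla u(\xi)\subset2K_s^{\psi_s}(\xi).$$

For each $s$, take a net $(v_{s,j})_{j\le N_s}$ of $2\mathbb B$, with bumps $\chi_{s,j}$. By (13), each $W_s(v_{s,j},1/4)$ lies in $3\mathbb B$.

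**The size of the nets.** Let $F_s$ be the smoothing of $\psi_s$. For $\xi\in3\mathbb B$, the slope $a=\nabla F_s(\xi)$ lies in $K^{\psi_s}_{Cs}(\xi)$. With this same $C$, the minimiser $\eta$ of
$$\psi_s(\eta)-\langle a,\eta\rangle+Cs|\eta-\xi|^2$$
therefore satisfies $|\eta-\xi|\le1$. Its first-order condition gives $|a-\nabla u(\eta)|\le(2C+1)s$. By (12),
$$\operatorname{vol}\nabla F_s(3\mathbb B)\le Cs^d\mu/s.$$

By Lemma 1 and (2), the integral of $\det(\nabla^2F_s/s)^{1/2}$ over each of the disjoint sets $W_s(v_{s,j},r/5)$ is at least $c$. Cauchy–Schwarz and the change of variables $a=\nabla F_s(\xi)$ give
$$N_s\le C\int_{3\mathbb B}\det(\nabla^2F_s/s)^{1/2}\le C\big(s^{-d}\operatorname{vol}\nabla F_s(3\mathbb B)\big)^{1/2}\le C\sqrt{\mu/s}.\tag{14}$$

**The expansion.** Put $\theta_{s,j}=\chi_{s,j}\prod_{l<j}(1-\chi_{s,l})$. For each $s$, these functions are non-negative and sum to $1$ on $2\mathbb B$. By Lemma 2, at most $C$ factors are non-constant near any point of the support. So
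$$|\partial_y^k\theta_{s,j}(\xi)|\le C\|y\|_{\xi,s}^k\qquad(k\le d+2).$$

Let $\ell_{s,j}$ be the tangent plane of $u$ at $v_{s,j}$. Since $\psi_s-u$ is convex, Lemma 1(a) gives
$$0\le u-\ell_{s,j}\le s\quad\text{on }W_s(v_{s,j},1).\tag{15}$$
Define
$$g_{s,j}=\theta_{s,j}\sum_l\theta_{2s,l}\,(\ell_{s,j}-\ell_{2s,l})\quad(s<\bar s),\qquad g_{\bar s,j}=\theta_{\bar s,j}\,\ell_{\bar s,j}.$$
On $2\mathbb B$, the sum of all the $g_{s,j}$ telescopes to $\sum_j\theta_{1,j}\ell_{1,j}$, which is within $1$ of $u$ by (15). The sum is supported in $3\mathbb B\subset(-\pi,\pi)^d$. Let $p$ be its $2\pi$-periodic extension.

We claim that
$$|\partial_y^kg_{s,j}|\le Cs\|y\|_{v_{s,j},s}^k\qquad(0\le k\le d+2).\tag{16}$$
Suppose $\xi$ lies in the supports of both $\theta_{s,j}$ and $\theta_{2s,l}$. By Lemma 1(b) and (13), the ball $W_s(\xi,1/4)$ lies in both $W_s(v_{s,j},1)$ and $W_{2s}(v_{2s,l},1)$. By (15), the affine function $\ell_{s,j}-\ell_{2s,l}$ is at most $2s$ in modulus on that ball. Its derivative along $y$ is therefore at most $8s\|y\|_{\xi,s}$ in modulus.

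The product rule, bounded overlap, (13) and Lemma 1(b) now give (16) for $s<\bar s$. For $s=\bar s$, use instead $|\ell_{s,j}|\le Cs$ on $3\mathbb B$ and $|\partial_y\ell_{s,j}|\le\mu|y|\le4s\|y\|_{\xi,s}$.

**The coefficients.** Let $T$ be the matrix (2) at $v_{s,j}$. By (13), $3\,\mathrm{Id}\preceq T\preceq C(\mu/s)\mathrm{Id}$. In the coordinates $T(\xi-v_{s,j})$, the function $g_{s,j}$ is supported in $3\mathbb B$. By (16), its derivatives up to order $d+2$ in these coordinates are bounded by $Cs$. Integration by parts gives
$$|\widehat{g_{s,j}}(\omega)|\le Cs\,(\det T)^{-1}(1+|T^{-1}\omega|)^{-d-2}.$$

Since $T^{-1}$ is bounded, comparison with an integral shows that
$$\sum_{\omega\in\mathbb Z^d}(\det T)^{-1}(1+|T^{-1}\omega|)^{-d-1}\le C.$$
Also $1+|\omega|\le C(\mu/s)(1+|T^{-1}\omega|)$. So each $g_{s,j}$ contributes at most $Cs(\mu/s)^{1/4}$ to the weighted sum of coefficients. By (14),
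$$\sum_\omega(1+|\omega|)^{1/4}|p_\omega|\le C\sum_ss\,(\mu/s)^{3/4}=C\mu^{3/4}\sum_ss^{1/4}\le C\mu.\qquad∎$$

## C Proofs of Lemmas 3 and 4

### C.1 Proof of Lemma 3

We use Assouad's method. Let the noise have density $M^{-1}\cos^2(\pi e/(2M))$ for $|e|\le M$. The square root of this density has a weak derivative of squared $L^2$ norm $\pi^2/(4M^2)$. The laws $\mathbb P_f,\mathbb P_{f'}$ of the data under two regression functions therefore satisfy
$$H^2:=\int\big(\sqrt{d\mathbb P_f}-\sqrt{d\mathbb P_{f'}}\big)^2\le\frac{\pi^2n}{4M^2}\|f-f'\|_P^2.$$
When $H^2\le1$, the total variation distance is at most $\sqrt3/2$. Every test between the two laws then has average error at least an absolute constant. Taking the constant functions $0$ and $M/(2\sqrt n)$ proves the first claim.

For the second, discard the indices with $\|\chi_j\|_P=0$, which contribute nothing. By Lemma 2(a) and greedy colouring, some subfamily $\mathcal J$ has disjoint sets $W(v_j,1/2)$ and carries a fraction $c$ of the sum. For $\theta\in\{0,1\}^{\mathcal J}$, put
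$$f_\theta=c_0\Big(F-F(0)+c_1\sum_{j\in\mathcal J}\theta_js_j\chi_j\Big),\qquad s_j^2=\min\Big\{t^2,\frac{M^2}{n\|\chi_j\|_P^2}\Big\},$$
where $F$ is the smoothing of the potential.

Lemmas 1(c) and 2(b) show that $f_\theta$ is convex when $c_1$ is small. We have $|\nabla F|\le1$, $t|\nabla\chi_j|\le C$ and $t\le4\sqrt d$. So for small $c_0$, each $f_\theta$ is $1$-Lipschitz for $\|\cdot\|_\infty$ and bounded by $1\le M$ on the cube. Decreasing $c_0$ further, changing one coordinate of $\theta$ gives $H^2\le1$.

Given any estimate, guess $\theta_j$ by choosing the nearer of the two candidate functions in $L^2(P)$ on $W(v_j,1/2)$. A wrong guess implies squared error at least $c_0^2c_1^2s_j^2\|\chi_j\|_P^2/4$ on that set. Averaging over $\theta$ and summing over $j$,
$$\mathcal R_n(P)\ge c\sum_{j\in\mathcal J}\min\{t^2\|\chi_j\|_P^2,\ M^2/n\}.$$
Finally, $\|\chi_j\|_P^2\ge P(W(v_j,2r))$. ∎

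### C.2 Proof of Lemma 4

Unit potentials form a convex set. For a convex combination of potentials, $K_t(x)$ contains the corresponding Minkowski combination of their sets $K_t(x)$. By the Brunn–Minkowski inequality, $\psi\mapsto\kappa_\psi(x)$ is concave. Hence
$$\mathcal U=\{u\in\mathbb R^{\operatorname{supp}\nu_0}:u\le\kappa_\psi\text{ for some unit potential }\psi\}$$
is convex.

Put $s=8N_0^{1/d}$. The measures $0\le\nu\le\nu_0$ form a compact convex set, and $\int(1-su)\,d\nu$ is affine in each of $u$ and $\nu$. The minimax theorem gives
$$\inf_{u\in\mathcal U}\int(1-su)_+\,d\nu_0=\sup_{0\le\nu\le\nu_0}\ \inf_{u\in\mathcal U}\int(1-su)\,d\nu.$$

If $|\nu|\le\alpha$, the inner infimum is at most $\alpha$, since $0\in\mathcal U$.

Otherwise, let $\psi$ be the transport potential of $\nu/|\nu|$, and take a net of $\operatorname{supp}\nu$. The sets $Q_i$ belonging to the points of a cell with centre $v$ have disjoint interiors and lie in $K_{2t}(v)$. By Lemma 2(c), every $x$ in that cell satisfies
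$$\kappa_\psi(x)^d\ge4^{-d}\,\nu(\text{cell})/|\nu|.$$
By hypothesis, $s\kappa_\psi\ge2$ on at least half of the mass of $\nu$. So $\int(1-s\kappa_\psi)\,d\nu\le0$.

The minimax value is thus at most $\alpha$, which proves the lemma. ∎

## D Proofs of Lemmas 5 and 6

We use symmetrisation, contraction, and the following two inequalities (Boucheron et al., 2013, Theorems 6.10 and 12.5).

- A convex $1$-Lipschitz function of independent variables in $[-M,M]$ exceeds its mean by more than $M\sqrt{8\tau}$ with probability at most $e^{-\tau}$.
- Let $Z=\sup_q|\sum_{i\le n}(q(x_i)-\mathbb Eq)|$, for i.i.d. $x_i$ and a separable class with $|q|\le b$ and $\mathbb Eq^2\le v$. Then $Z\le2\mathbb EZ+C\sqrt{nv\tau}+Cb\tau$ with probability at least $1-e^{-\tau}$.

### D.1 Proof of Lemma 5

A vector $v$ lies in $\mathcal C$ exactly when, on each cell, it is orthogonal to the affine functions and satisfies $|\langle v,e_{I,l}\rangle|\le\lambda_{I,l}$ for all $l$. Thus $\mathcal C$ is a product of sets $\mathcal C_I$, and $D^2=\sum_ID_I^2$ with $D_I=\operatorname{dist}(\varepsilon_I,\mathcal C_I)$.

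Fix $I$. Let $\Pi_j$ be the orthogonal projection onto the span of the affine functions on $I$ and $e_{I,1},\dots,e_{I,j}$. Let $J$ be the least $j\ge0$ with $(\mathrm{Id}-\Pi_j)\varepsilon_I\in\mathcal C_I$. It exists, because the last index in the list has this property. Then $D_I\le|\Pi_J\varepsilon_I|$.

The vector $(\mathrm{Id}-\Pi_j)e_{I,l}$ vanishes for $l\le j$ and has norm at most $\sqrt{n_I}$ otherwise. Hoeffding's inequality gives
$$\mathbb P(J>j)\le\sum_{l>j}2(l+1)^{-8}\le C(j+1)^{-7}.$$
Expanding in an orthonormal basis of the range of $\Pi_j$ gives $(\mathbb E|\Pi_j\varepsilon_I|^4)^{1/2}\le CM^2(d+1+j)$. By Cauchy–Schwarz,
$$\mathbb ED_I^2\le CM^2\sum_{j\ge0}(d+1+j)\,\mathbb P(J\ge j)^{1/2}\le CM^2.$$

There are at most $C\Delta/M^2$ cells, so $\mathbb ED^2\le C\Delta$. The tail bound follows because the distance to a convex set is a convex $1$-Lipschitz function. ∎

### D.2 Proof of Lemma 6

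For $u>0$, put
$$\mathcal G_u=\{g\in\mathcal G:\|g\|_P\le u\},\qquad Z=\sup_{g\in\mathcal G_u}\big||\mathbf g|^2-n\|g\|_P^2\big|.$$
Fix the covariates and let $s^2=nu^2+Z$. Then $|\mathbf g|\le s$ on $\mathcal G_u$.

For each $g\in\mathcal G_u$, Proposition 3 applied to $g/2$ gives $h_g\in\mathcal H$ with
$$|h_g-\mathbf g|\le C\sqrt\Delta,\qquad\|h_g\|_\infty\le CM,\qquad\operatorname{pen}(h_g)\le C\Delta.$$
By Cauchy–Schwarz, $\sum_i|g(x_i)^2-h_{g,i}^2|\le C(s\sqrt\Delta+\Delta)$.

Let $\sigma$ be a vector of independent random signs. Use contraction, and then apply (10) and Lemma 5 to $M\sigma$:
$$\mathbb E_\sigma\sup_{g\in\mathcal G_u}\Big|\sum_i\sigma_ih_{g,i}^2\Big|\le C\,\mathbb E_\sigma\sup_{g\in\mathcal G_u}|\langle M\sigma,h_g\rangle|\le C(s\sqrt\Delta+\Delta).$$
The same bound therefore holds with $g(x_i)^2$ in place of $h_{g,i}^2$. Symmetrisation, Cauchy–Schwarz and Proposition 4 give
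$$\mathbb EZ\le C\sqrt{(nu^2+\mathbb EZ)\,n\bar\rho}+Cn\bar\rho,$$
and hence $\mathbb EZ\le nu^2/16+Cn\bar\rho$.

On $\mathcal G_u$ we have $g^2\le36M^2$ and $\int g^4dP\le36M^2u^2$. So with probability at least $1-e^{-\tau}$,
$$Z\le nu^2/8+Cn\bar\rho+CMu\sqrt{n\tau}+CM^2\tau.$$
Take $u^2$ to be a sufficiently large multiple of $\bar\rho+M^2\tau/n$. Then $Z\le nu^2/2$ on this event.

If $g\in\mathcal G$ has $\|g\|_P>u$, then $ug/\|g\|_P\in\mathcal G_u$, and the bound on $Z$ gives $|\mathbf g|^2\ge n\|g\|_P^2/2$. Every $g\in\mathcal G$ thus satisfies $\|g\|_P^2\le\max\{u^2,\,2|\mathbf g|^2/n\}$. ∎
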